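# The Limiting Value of the Mafia Game with Detectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Mafia game an uninformed majority tries to vote out an informed minority, helped by detectives who examine one player each night. Braverman, Etesami and Mossel showed that one detective raises the balanced mafia size from the square root of the population to a constant fraction of it, but they did not determine the winning probability. We work in their model, where players can send private messages and the roles of the dead are revealed. For every fixed number $d\ge1$ of detectives and every mafia fraction $\eta\in(0,1/2)$, we prove that the mafia's winning probability under optimal play converges as the population grows, and we compute the limit. With one detective, the citizens keep a positive chance exactly when $\eta<\eta_c\approx0.409$. With two detectives, their limiting chance exceeds $0.096$ for every $\eta<1/2$. The mafia's limiting chance is at most $2^d/d!$ for all $\eta<1/2$, and is asymptotic to $\eta^d/d!$ as $\eta\to0$.

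## 1. Introduction

Mafia is a model of conflict between a small group whose members know one another and a large group whose members do not. The mafia kills a citizen every night. Every day all the players vote to eliminate one of themselves. A few citizens are detectives, who can learn the truth about other players but cannot prove what they learn. The game asks how much numerical strength a small and fragile source of information is worth.

Braverman, Etesami and Mossel [1] began the quantitative study of this question. Among $R$ players, they found that the balanced mafia size has order $\sqrt R$ without detectives and order $R$ with them. For the game without detectives, Yao [2] gave explicit bounds and Migdał [3] gave an exact formula. Yao also asked what change detectives really make to the behavior of the game. To our knowledge, it has remained open whether the winning probability with detectives has a limit, how large a mafia one detective can defeat, and how the two sides should play.

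This paper answers these questions asymptotically in the model of [1], which has private messages and reveals the roles of the dead. We take a fixed number of detectives and a mafia forming a fraction $\eta\in(0,1/2)$ of the players. The winning probability converges to the volume of an explicit subset of the unit cube. The formula shows that one detective and two detectives give qualitatively different games. With one detective, the citizens' chance falls continuously to zero at $\eta_c\approx0.409$. With two or more, it stays bounded away from zero for all $\eta<1/2$.

The main difficulty is that any number of mafia members may pose as detectives. An impostor can lie, and he also learns which players the citizens want examined. We construct a strategy that puts impostors to work as additional detectives, and we prove that their answers compensate for what they overhear. In the limit, the mafia can guarantee no more than it gets by imitating ordinary citizens and killing at random.

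Section 2 gives the rules and reviews earlier results. Section 3 states the limit theorem. Section 4 derives differential equations for large games and a comparison principle for them. Sections 5 and 6 give the strategies of the two sides and complete the proof. Section 7 evaluates the limit for one and for several detectives. Section 8 discusses open problems, and Section 9 concludes.

## 2. Existing Works and Their Limitations

We use the rules of [1]. There are $R$ players, of whom $M$ are mafia members and the rest are citizens. Among the citizens, $d$ are detectives. Roles are dealt uniformly at random. Each player knows his own role, and the mafia members know each other. Three rounds are repeated until one side is extinct.

- **Day.** The living players talk and then eliminate one player by plurality vote, with ties broken at random. His role is revealed.
- **Night.** The mafia kills one citizen, whose role is revealed.
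- **Investigation.** Each living detective privately learns whether one player of his choice is in the mafia.

The discussion uses broadcasts and secure private messages, and may have length polynomial in $R$. The dead do not communicate. A strategy of the citizens prescribes the behavior of each player as an ordinary citizen and as a detective. The mafia knows this strategy and acts as a single opponent. We write
$$w(R,M,d)=\inf_{\text{citizens}}\ \sup_{\text{mafia}}\ \Pr(\text{the mafia wins}).$$

The following is known from Section 5 of [1].

**Conclusion 1.** Let $M=\eta R$ and let $R$ be large.

1. $w(R,M,d)\ge\frac{\eta^2}{72}\left(\frac{\eta}{8d}\right)^d$.
2. If $\eta<1/49$, then $w(R,M,1)$ is bounded away from $1$. It is $O(\sqrt\eta)$ for small $\eta$.
3. For each $\eta<1/2$, $w(R,M,d)$ has an upper bound that tends to $0$ as $d\to\infty$.

These bounds are far apart. The strategy behind the third part also needs on the order of $(1/2-\eta)^{-2}$ detectives. Yao [2, Section 5] argued by examples that statements of this form do not identify the effect of detectives. The bounding functions in his examples depend on $R$, so they do not contradict Conclusion 1, but the problem of finding the actual behavior remained.

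Later work has not settled it. Migdał [3] treats the game without detectives. Wang [4] optimizes the disclosure of one detective's findings in a public-discussion variant, under a rule that forbids impersonation. Carminati et al. [5] define the value above for general hidden-role games and give an algorithm for a constant number of players. They use a trusted mediator, which the players simulate by secure computation. We borrow this idea, and we need the following theorem of Rabin and Ben-Or [6] (see also [7], and [8] for composition).

**Conclusion 2.** Suppose that $N$ players have synchronous private channels and a broadcast channel, and that an adversary of unlimited power controls fewer than $N/2$ of them. Consider a randomized circuit with one private input and one private output for each player. For every $t$, it can be evaluated by a protocol of length polynomial in $N$, $t$ and the circuit size, which the adversary cannot abort. Up to an error $2^{-t}$ in total variation, the adversary can do only what it could do if a trusted party evaluated the circuit: choose its own inputs and see its own outputs. When such protocols are run in sequence, the errors add.

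## 3. Exact Limit of Winning Probability

Fix $d\ge1$ and $0<\eta<1/2$, and put $\rho=\eta/(1-\eta)$. For $s=(s_1,\dots,s_d)\in(0,1)^d$ let
$$p_i=\frac{\eta}{\eta+(1-\eta)s_i},\qquad D(p)=\#\{i:p_i>p\}.$$
Define continuous functions $v$ and $z$ on $[\eta,1]$ by $v(\eta)=1$, $z(\eta)=0$ and
$$v'=\frac{bv}{p},\qquad z'=\frac{(Dp-b)v}{p^3},\qquad b=\begin{cases}1&\text{if } z>0,\\ \min\{1,Dp\}&\text{if } z=0.\end{cases}\tag{1}$$
Here and below $D$ means $D(p)$. The solution is built piece by piece. While $z=0$ and $Dp<1$, the function $v$ is proportional to $e^{Dp}$ and $z$ stays zero. Otherwise $v$ is proportional to $p$, and $z'$ has the sign of $Dp-1$. Thus $z\ge0$, and each interval on which $D$ is constant has at most three pieces. Put
$$I(s)=\int_\eta^1\Big(\frac1{p^2}-1\Big)v'(p)\,dp,\qquad W_d(\eta)=\Pr\big(I(s)<1\big),\tag{2}$$
where $s$ is uniform on $(0,1)^d$.

**Theorem 1.** In the game of Section 2, fix $d\ge1$ and $0<\eta<1/2$. If $R\to\infty$ and $M/R\to\eta$, then
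$$w(R,M,d)\to W_d(\eta).$$

Equation (1) describes a simple policy: vote out a discovered mafia member when there is one, and otherwise vote out an unexamined player. The variable $p$ is the mafia's share of the unexamined players. It grows because only citizens die at night. Detective $i$ is killed when this share reaches $p_i$. The function $z$ measures the backlog of discovered mafia members, and $b$ is the fraction of days spent on them.

The proof occupies the rest of this section and Sections 4 to 6. Define
$$S_*=\frac v{p^2},\quad B_*=\int_\eta^p\frac{v'(t)}{t^2}\,dt,\quad Z_*=S_*-B_*,\quad Q_*=B_*+z,\quad g_*=2(1-p)S_*-Z_*.$$
By (1),
$$S_*'=\frac{(b-2)S_*}{p},\quad Z_*'=-\frac{2S_*}{p},\quad Q_*'=DS_*,\quad g_*'=-\frac{2(1-p)(1-b)S_*}{p}.\tag{3}$$
Since $v-B_*$ is nonincreasing, from $1$ to $1-I$, we also have
$$g_*(1)=B_*(1)-v(1)=I-1,\qquad Z_*-(1-p^2)S_*=v-B_*\ge1-I.\tag{4}$$

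**Claim 1.** If $z>0$ on some interval $(1-\epsilon,1)$, then $I>1$. Moreover, $\Pr(I=1)=0$.

**Proof.** Let $p_0$ be the last zero of $z$ in $[\eta,1)$. After $p_0$ we have $b=1$, and $z'$ is positive somewhere. Hence $D\ge2$ at some point after $p_0$, and so on all of $[\eta,p_0]$. If $p_0>1/2$, then $z'>0$ on $(1/2,p_0)$, which contradicts $z(p_0)=0$. So $p_0\le1/2$.

Now $g_*(p_0)=(1-2p_0)S_*(p_0)+B_*(p_0)$. Both terms are nonnegative. The first is positive if $p_0<1/2$, and the second is positive if $p_0>\eta$. By (3), $g_*$ is constant after $p_0$, so (4) gives $I>1$.

For the second statement, suppose that $I=1$ and that $p_i$ is the largest of $p_1,\dots,p_d$. By the first statement, $z$ has a first zero $\bar p$ in $[p_i,1)$. After $\bar p$ the function $v$ is constant.

Increase $p_i$ and keep the other coordinates fixed. Then $v$ is unchanged up to $\bar p$, because $b=1$ on $[p_i,\bar p)$ in both solutions. Just after $\bar p$, the new solution has $z>0$ or $D=1$, so the new $v$ is strictly increasing there. The new value of $I$ therefore exceeds $1$. So, given the other coordinates, at most one value of the largest coordinate gives $I=1$. Fubini's theorem finishes the proof. □

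## 4. Limit Paths of the Game

Both halves of Theorem 1 use the same bookkeeping. There is a *pool* of living unexamined players. We count

- $u$ and $x$, the citizens and the mafia members in the pool;
- $y$, the living mafia members outside the pool;
- $f$, the living citizens who left the pool through an *open* test, that is, one overheard by the mafia;
- $k$, the other living citizens outside the pool.

Put $n=u+k$, and let $g=n+f-x-y$ be the citizens' *margin*. Initially $x=M$, $f=y=0$ and $k\le d$. Days and nights alternate. So, up to an error of $1$, the margin equals its initial value minus twice the number of citizens voted out.

We record a play as a sequence of moves. To *draw* a player means to take him out of the pool. The last column names the limiting rate of each move.

| Move | Effect | Rate |
|---|---|---|
| secret test | a player is drawn; a citizen joins $k$, a mafia member joins $y$ | $\alpha$ |
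| open test | a player is drawn; a citizen joins $f$, a mafia member joins $y$ | $\beta$ |
| blind vote | a player is drawn and voted out | $\lambda$ |
| vote on $y$ | a player counted by $y$ is voted out | $\mu$ |
| vote on $k$ | a player counted by $k$ is voted out | $\gamma$ |
| blind kill | a player counted by $n$ is killed at night | $\nu$ |
| aimed kill | a player counted by $f$ is killed at night | $\varphi$ |

We also allow *exceptional* moves, which change the counts by bounded amounts in some other way. No citizen ever joins the group counted by $n$. Every move draws or eliminates a player, so there are at most $2R$ moves.

In both applications we will check the following property for a suitable filtration.

**(P)** Given the past, a drawn player is in the mafia with probability $x/(x+u)$, and the victim of a blind kill is uniform among the $n$ candidates.

We realize the blind kills as follows. Give the citizens independent exponential labels of mean $1$, and let each blind kill take the candidate with the smallest label. Nothing else depends on the labels, so by the memoryless property the law of the play is unchanged. Let $h$ be the label of the latest blind victim, with $h=0$ initially. At a blind kill, $h$ increases by an exponential variable of mean $1/n$. Write the label of detective $i$ as $-\ln s_i$. Then $s$ is uniform on $(0,1)^d$.

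The partial sums of
$$\sum_{\text{draws}}\Big(\mathbf 1_{\text{mafia}}-\frac{x}{x+u}\Big),\qquad\sum_{\text{blind kills}}\Big(\mathbf 1_{\text{victim in pool}}-\frac un\Big),\qquad\sum_{\text{blind kills}}(n\,\Delta h-1)\tag{5}$$
are martingales whose increments have variance at most $1$. Call a play *typical* if all three stay within $R^{2/3}$ of zero. By Doob's inequality, a play is typical with probability $1-O(R^{-1/3})$.

Let $\theta\in[0,2]$ be the number of moves divided by $R$. Divide by $R$ the five counts and the cumulative number of moves of each kind, and keep them constant after the record ends. We take limits by the compactness method familiar from queueing theory [9].

**Claim 2.** Take a sequence of typical plays with $R\to\infty$, $M/R\to\eta$ and $o(R)$ exceptional moves. Along a subsequence, the rescaled functions converge uniformly to Lipschitz functions. In the limit, let $J=\{\theta:n(\theta)>0\}$ and $\theta_1=\sup J$. Then $g$ is nonincreasing, and it is constant on $[\theta_1,2]$. On $J$, the function $h$ converges locally uniformly. Put
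$$r=\rho e^h,\quad p=\frac r{1+r},\quad S=\frac n{1-p},\quad Z=2n-g,\quad Q=rk.$$
Then on $J$
$$S=n+x+Q=Z+Q+f-y,\tag{6}$$
and almost everywhere on $J$ we have $\lambda+\mu+\gamma=\nu+\varphi$ and
$$\begin{gathered}p'=p\nu/S,\qquad g'=-2(1-p)\lambda-2\gamma,\qquad Z'=-2\nu-2(1-p)\beta,\\ S'=-\beta-\lambda-\nu-(1+r)\gamma,\qquad Q'=p\alpha-r\gamma.\end{gathered}\tag{7}$$

**Proof.** The increments are bounded, so the Arzelà–Ascoli theorem gives the subsequence. The function $n$ is nonincreasing, so $J$ is an initial interval. The statements on $g$ follow from the description of the margin, because only $o(R)$ citizens can be voted out after $n$ vanishes. The relation between the rates expresses the alternation of days and nights.

On a compact subinterval of $J$, the unscaled weights $1/n$ are monotone and $O(1/R)$. Summation by parts in the third sum of (5) shows that $h$ converges and that $h'=\nu/n$. Hence $r'=r\nu/n$ and $p'=p\nu/S$.

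Where $x+u>0$, the first two sums give
$$x'=-\frac{(\alpha+\beta+\lambda)x}{x+u},\qquad u'=-\frac{(\alpha+\beta+\lambda)u}{x+u}-\frac{\nu u}{n}.$$
Therefore $(x-ru)'=-(\alpha+\beta+\lambda)(x-ru)/(x+u)$. Since $x=ru$ initially, we have $x=ru$ and $x/(x+u)=p$ as long as $x+u>0$. Afterwards $x=u=0$ and $\alpha=\beta=\lambda=0$. So $x=ru$ throughout $J$, which gives (6). In both cases
$$n'=-(1-p)(\beta+\lambda)-\nu-\gamma,\qquad k'=(1-p)\alpha-\frac{\nu k}{n}-\gamma,$$
and citizens are voted out at rate $(1-p)\lambda+\gamma$. This gives $g'$. Differentiating $Z=2n-g$, $S=(1+r)n$ and $Q=rk$ gives the rest of (7). □

Note that $h$ reaches the label of detective $i$ exactly when $p$ reaches $p_i$.

To compare different ways of playing, we use two ratios. Where $Z>0$, put
$$A=\frac SZ,\qquad H=1+\frac QZ,\qquad\Phi=A(2A-1)\frac{p'}p,\qquad\Psi=A(pD+2H-2)\frac{p'}p.$$
Then $A(0)=H(0)=1$. Since $\nu/Z=Ap'/p$, equations (6) and (7) give
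$$\begin{gathered}H-A=\frac{y-f}{Z},\qquad A'=\Phi+\frac{\beta g}{Z^2}-\frac{\lambda+(1+r)\gamma}{Z},\\ H'=\Psi+\frac{p(\alpha-D\nu)-r\gamma+2(1-p)(H-1)\beta}{Z}.\end{gathered}\tag{8}$$

Fix the function $p(\theta)$ on an interval $[0,\theta_0]\subset J$. Consider Lipschitz pairs $(A,H)$ with $A>0$, $H\ge1$ and $A(0)=H(0)=1$, each with its own $\Phi$ and $\Psi$.

- A pair is *lower* if $A\le H$, and $A'\le\Phi$ and $H'\le\Psi$ almost everywhere.
- A pair is *upper* if $H'\ge\Psi$ almost everywhere, and $A'\ge\Phi$ almost everywhere on $\{A<H\}$.

**Claim 3.** If $(A_1,H_1)$ is lower and $(A_2,H_2)$ is upper, then $A_1\le A_2$. As long as $Z_*>0$, the pair $A_*=S_*/Z_*$, $H_*=1+Q_*/Z_*$, evaluated at $p(\theta)$, is both lower and upper.

**Proof.** Let $E=\max\{0,A_1-A_2,H_1-H_2\}$. At almost every point where $E=H_1-H_2>0$,
$$E'\le\big[(A_1-A_2)(pD+2H_1-2)+2A_2(H_1-H_2)\big]\frac{p'}p\le CE$$
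for a constant $C$, because the coefficients are bounded and nonnegative.

At the other points where $E>0$, we have $E=A_1-A_2>H_1-H_2$. Then $A_2-H_2<A_1-H_1\le0$, so $E'\le\Phi_1-\Phi_2\le CE$ almost everywhere on this set. Gronwall's inequality gives $E=0$.

By (3), the derivatives with respect to $\theta$ are $A_*'=A_*(2A_*-2+b)p'/p$ and $H_*'=\Psi_*$. Also $H_*-A_*=z/Z_*\ge0$. Since $b\le1$, with equality when $z>0$, the second statement follows. □

## 5. The Strategy of the Mafia

**Claim 4.** Under the assumptions of Theorem 1, $\liminf w(R,M,d)\ge W_d(\eta)$.

**Proof.** Fix any strategy of the citizens for each $R$. We use the imitation argument of [1]. Each mafia member talks and votes exactly as he would if he were an ordinary citizen. Each night the mafia kills a uniformly random citizen. If the mafia holds a strict majority on some morning, it stops imitating and wins by voting as a block. The record ends there.

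Let the pool consist of the living players who are not detectives and whom no detective has examined. An investigation of a pool member is a secret test, and a vote that eliminates a pool member is a blind vote. All kills are blind. There are no open tests and no exceptional moves.

Let the past contain the detectives' names, all random bits used in talking, voting, investigating and breaking ties, all disclosed roles, and the night victims with their labels. These data determine the next player to be examined or voted out. All placements of the $x$ mafia members in the pool give the same likelihood to these data, because they give the same number of living citizens on every earlier night. So the placement is conditionally uniform, and (P) holds.

Let $K$ be a compact subset of $\{s:I(s)<1\}$. We show that for large $R$ the citizens win no typical play with $s\in K$. Otherwise, take a sequence of such plays along which $s$ converges to a point of $K$ and Claim 2 applies. The limit satisfies
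$$g\ge0,\qquad f=\beta=\varphi=0,\qquad x(2)=y(2)=0.$$

If $p(\theta)>p_i$, then detective $i$ is dead throughout a neighborhood of $\theta$ for large $R$. Each living detective makes at most one test per night. Also $\nu=Sp'/p$ vanishes almost everywhere on each set $\{p=p_i\}$. Hence $\alpha\le D\nu$ almost everywhere on $J$. We have $Z=n+x+y>0$ on $J$, and (8) shows that $(A,H)$ is lower.

Since $I<1$, (4) shows that $Z_*>0$ on $[\eta,1]$. So $A_*$ has a finite maximum $\bar A$. By Claim 3 and (4),
$$A\le A_*<\frac1{1-p^2}\quad\text{on }J.\tag{9}$$
By (7), $(\ln Z)'=-2Ap'/p\ge-2\bar Ap'/p$, so $Z\ge\eta^{2\bar A}$ on $J$. The inequality $g\ge0$ means that $n\ge Z/2$. Hence $n$ never vanishes, and $J=[0,2]$.

At $\theta=2$ we have $Z=n$, so $A=1/(1-p)$. This contradicts (9).

The mafia therefore wins with probability at least $\Pr(s\in K)-o(1)$. Taking the supremum over $K$ proves the claim. □

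## 6. The Strategy of the Citizens

We first give the players a trusted mediator, who talks to each of them privately but does not know their roles. Every day the mediator announces a victim, and all citizens vote for that player. The mediator resigns if the margin in the morning is below $3$, or if one of its rules cannot be carried out. We count resignation as a loss. Claim 8 will remove the mediator.

Put
$$q=\lceil R^{1/2}\rceil,\qquad\varepsilon=R^{-1/4},\qquad\ell=\lceil R^{7/8}\rceil.$$
On the first day the mediator asks each player whether he is a detective. Those who say yes are *claimants*. Citizens always answer truthfully, so the claimants are the detectives and any number of mafia members. A claimant is *active* until he dies or is caught giving a wrong answer.

Each detective chooses $\ell$ of the $R$ players uniformly at random and learns their status during the first $\ell$ nights. On day $\ell+1$ he reports the citizens among them. This list is his *reserve*, and it is not used before Stage 3.

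The mediator keeps a secret pool, which initially contains all players, and a secret *blacklist*, which is initially empty. A player leaves the pool when he is drawn, is named as victim, or dies. All draws and all other choices left open below are uniformly random. Every claimant who is drawn goes on the blacklist.

**Stage 1.** Each day has three steps.

(a) *Verdicts.* Each question of the previous day whose subject is still alive receives a verdict, namely the majority answer of the group that was asked. Missing answers and ties count as "citizen". Subjects with the verdict "mafia" are blacklisted. Each new verdict is then *marked*, independently with probability $\varepsilon$. If the subject of a marked verdict has died, the group members who answered wrongly about him are caught. If the pool is empty after this step, Stage 2 begins.

(b) *Vote.* If a subject of a marked verdict is alive, one such player is the victim, and the day is an *audit day*. Otherwise the victim is a living blacklisted player who is not an active claimant, if there is one. Otherwise a player is drawn and is the victim. If the drawn player is an active claimant, a living non-claimant is the victim in his place.

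(c) *Questions.* This step is skipped on the first $\ell$ days and on audit days. The $c$ active claimants are divided into $\min\{c,q\}$ groups whose sizes differ by at most one. For each group one player is drawn, while the pool lasts. Unless that player is a claimant, the members of the group are privately asked to examine him that night.

**Stage 2.** All living claimants and blacklisted players are voted out.

**Stage 3.** The roles of all claimants are now public. The mediator takes the reserve of one true detective. Each day it names a uniformly random living player outside that reserve.

A living detective is never caught, and no detective is voted out in Stage 1. The use of majorities in step (a) follows the halving algorithm [10].

Call a day of Stage 1 *regular* if it is not among the first $\ell$, it is not an audit day, $c\le q$, and the pool does not run out during it.

**Claim 5.** Against any strategy of the mafia, with probability $1-o(1)$ there are at most $R^{4/5}$ wrong verdicts and at most $R^{4/5}$ marked verdicts. In that case only $o(R)$ days of Stage 1 are irregular.

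**Proof.** There are at most $R$ verdicts, so the expected number of marked verdicts is at most $R^{3/4}$.

Suppose that groups are formed from $c\ge1$ active claimants. Each group has at least $c/(2q)$ members, and a wrong verdict requires at least half of them to answer wrongly. If the verdict is marked, those members are inactive before groups are formed again. So $j$ marked wrong verdicts from one day's questions reduce $c$ to at most $c(1-j/(4q))\le ce^{-j/(4q)}$.

The last day of questions contributes at most $q$ verdicts. Hence the total number of marked wrong verdicts is at most $4q\ln R+q$. Each mark is chosen after its verdict is fixed, so the expected number of wrong verdicts is at most
$$(4q\ln R+q)/\varepsilon=O(R^{3/4}\ln R).$$
Markov's inequality gives the first statement.

A day of questions with $c>q$ removes at least $q$ players from the pool, unless the pool runs out. So the number of irregular days is at most $\ell+R^{4/5}+R/q+1$. □

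Call a play *clean* if the two bounds of Claim 5 hold.

We record Stage 1 as in Section 4. A draw in step (c) is an open test if its group contains a mafia member, and a secret test otherwise. A draw in step (b) is a blind vote. The following moves are declared exceptional:

- votes on audit days;
- votes against wrongly blacklisted citizens;
- draws of detectives;
- blind votes that draw an active claimant.

At most $q$ moves of the last kind occur on regular days, since the set of active claimants only shrinks. So a clean play has $o(R)$ exceptional moves.

We now check (P). The draws are uniform by construction. For the kills, regard the citizens as characters who receive their names through a uniformly random bijection. Expose the name of a character only when he dies or is named to a mafia member. In Stage 1 the mediator treats names symmetrically and ignores the reserves. Therefore, given the history of the characters, the exposed names and the mafia's view, the unexposed names remain uniformly assigned. At night the living citizens with unexposed names are exactly those counted by $n$. Whichever unexposed name the mafia chooses, its victim is uniform among them.

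**Claim 6.** Let $K$ be a compact subset of $\{s:I(s)>1\}$. There is $\delta>0$ such that, for large $R$, every typical clean play with $s\in K$ has margin at least $\delta R$ throughout Stage 1.

**Proof.** Suppose not. Then there is a sequence of such plays along which $s$ converges to a point of $K$, Claim 2 applies, and $g(\theta_1)=g(2)=0$. We have $g\ge0$ because the record stops at resignation. We also have $\gamma=0$. The strategy gives two further properties almost everywhere on $J$:
$$\alpha\ge D(\nu+\varphi),\qquad\lambda=0\ \text{ where }y>0.\tag{10}$$

For the first, if $p(\theta)<p_i$, then detective $i$ is alive throughout a neighborhood of $\theta$ for large $R$. On every regular day he forms a group by himself, and so accounts for one secret test.

For the second, consider a blind vote on a regular day. At that moment every living mafia member outside the pool is an active claimant or the subject of a wrong verdict. There are at most $q+R^{4/5}=o(R)$ such players.

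We now show that $g(\theta_1)>0$, which is a contradiction. By (7), $Q$ is nondecreasing, while $S$ and $Z$ are nonincreasing.

*Case 1: $Q=0$ throughout $J$.* Then $\alpha=0$. By (10), $\nu=\varphi=0$ as long as $p<\min_ip_i$. So $p$ stays equal to $\eta$, and $\lambda\le\nu+\varphi=0$. Hence $g(\theta_1)=1-2\eta>0$.

In the other cases $Q$ is positive somewhere. Since $S\ge Q$ by (6), $S$ has a positive lower bound on $J$.

*Case 2: $Z>0$ throughout $J$.* We check that $(A,H)$ is upper. By (8) and (10), $H'\ge\Psi$. Where $A<H$ we have $y>f\ge0$, so $\lambda=0$ and $A'=\Phi+\beta g/Z^2\ge\Phi$. These two inequalities hold whatever the rates of open tests and aimed kills.

Claim 3 gives $Z/S\le Z_*/S_*$ as long as $Z_*>0$. By continuity, $Z_*$ cannot vanish at a point of $J$. The functions $g_*$ and $S_*$ are nonincreasing, so on $J$
$$\frac gS=2(1-p)-\frac ZS\ge\frac{g_*}{S_*}\ge\frac{g_*(1)}{S_*(\eta)}=\eta^2(I-1)>0.$$
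Hence $g(\theta_1)>0$.

*Case 3: $Z(\theta_2)\le0$ for some $\theta_2\in J$.* If $n(\theta_1)>0$, then $g(\theta_1)\ge2n(\theta_1)>0$. If $n(\theta_1)=0$, then $1-p=n/S$ tends to $0$ as $\theta\uparrow\theta_1$. So $\nu>0$ on a subset of $(\theta_2,\theta_1)$ of positive measure. By (7), $Z(\theta_1)<0$, and therefore $g(\theta_1)=-Z(\theta_1)>0$. □

Wrong verdicts may let a few mafia members survive Stage 2. The reserve disposes of them. The secret list of verified citizens and the supermartingale in the next proof come from [1, Claim 8].

**Claim 7.** With the mediator, the citizens win with probability at least $1-W_d(\eta)-o(1)$ against every strategy of the mafia.

**Proof.** Fix a strategy of the mafia for each $R$, and take $K$ and $\delta$ as in Claim 6. The first $\ell$ kills are blind, so all detectives deliver their reserves with probability $1-O(\ell/R)$.

Consider a typical clean play with $s\in K$. The mediator does not resign in Stage 1, since that would require a margin of at most $d+2$. Stage 2 eliminates at most $R^{4/5}+d$ citizens by vote, so the margin stays above $\delta R/2$. Every mafia member who survives Stage 2 is the subject of a wrong verdict, so at most $R^{4/5}$ remain.

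Suppose that the game reaches Stage 3, and let $V$ be the set of living members of the chosen reserve. The detective's random set of $\ell$ players is independent of the roles and of the course of Stages 1 and 2. So $|V|$ is hypergeometric with mean at least $\delta\ell/2$. By Chebyshev's inequality, $|V|\ge\delta\ell/4$ with probability $1-o(1)$.

Given its size, $V$ is a uniform subset of the living citizens. This remains true during Stage 3 given the mafia's view, even if the mafia is always told the current value of $|V|$.

On a morning of Stage 3, let there be $m$ mafia members, $j=|V|$ reserved citizens and $a$ other citizens. Stop when $m=0$ or $j\le m+2$. Before that time the margin is at least $3$. The vote multiplies the expectation of $m$ by $1-1/(a+m)$. If $N$ citizens are alive that night, the kill multiplies the conditional expectation of $1/(j+1)$ by $1+1/N$. Since $N\ge a+j-1\ge a+m$, the ratio $m/(j+1)$ is a supermartingale.

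This ratio starts at $O(R^{4/5-7/8})=o(1)$. It is at least $1/4$ if we stop with $m>0$. So the citizens lose Stage 3 with probability $o(1)$.

Altogether the citizens win with probability at least $\Pr(s\in K)-o(1)$. By Claim 1, the supremum of $\Pr(s\in K)$ is $1-W_d(\eta)$. □

**Claim 8.** The citizens can follow this strategy without a mediator, using polynomial communication and computation, at a cost of $o(1)$ in winning probability.

**Proof.** One day of the mediator's work is a randomized circuit of polynomial size, up to an exponentially small error in sampling. Its inputs are the mediator's memory, the public history and the players' messages. The margin is public, and the citizens are a strict majority until they resign. So the living players can evaluate this circuit by Conclusion 2, with $t=R$.

It remains to carry the memory from one day to the next while players die. We use authenticated secret sharing as in [6]. Suppose that $m$ mafia members are alive. The circuit encodes the memory as an element of a finite field $F$, where $R\le\log_2|F|\le R^{O(1)}$. It chooses a random polynomial of degree at most $m$ with this constant term, and gives each living player $i$ its value $\sigma_i$ at a distinct nonzero point. For each ordered pair $(i,j)$, including $i=j$, it gives $j$ a random key $(\kappa_{ij},\kappa'_{ij})\in F^2$ and gives $i$ the tag $\kappa_{ij}\sigma_i+\kappa'_{ij}$. The pieces held by the mafia are independent of the memory.

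On the next day the players submit their pieces. The circuit accepts a share if at least $m+1$ submitted keys confirm it. At least $m+1$ citizens are still alive, because the margin was at least $3$, and all their shares are accepted. A false share needs confirmation by a citizen's key. This happens for some share with probability at most $R^2/|F|$. Otherwise the circuit recovers the memory by interpolation.

There are at most $R$ days, so the total error is $o(1)$. □

**Proof of Theorem 1.** Claims 7 and 8 give $\limsup w(R,M,d)\le W_d(\eta)$. Claim 4 gives the matching lower bound. □

## 7. One Detective and Several Detectives

Let
$$G(\eta)=\int_\eta^1\Big(\frac1{p^2}-1\Big)e^p\,dp-e^\eta.$$
We have $G'(\eta)=-e^\eta/\eta^2<0$, $G(0+)=\infty$ and $G(1/2)\le e/2-\sqrt e<0$. So $G$ has a unique zero $\eta_c$ in $(0,1/2)$. Numerically, $\eta_c\approx0.409$.

**Theorem 2.** If $\eta_c\le\eta<1/2$, then $W_1(\eta)=1$. If $0<\eta<\eta_c$, then
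$$W_1(\eta)=\frac{\xi-\eta}{(1-\eta)\xi}<1,$$
where $\xi\in(\eta,1)$ is the unique solution of
$$\int_\eta^\xi\Big(\frac1{p^2}-1\Big)e^{p-\eta}\,dp=1.\tag{11}$$
As $\eta\uparrow\eta_c$,
$$1-W_1(\eta)\sim\frac{e^{(\eta_c-1)/2}}{1-\eta_c}\sqrt{\eta_c-\eta}.$$

**Proof.** For $d=1$ we have $Dp<1$. So $z=0$, and $v=e^{p-\eta}$ up to $p_1$, after which $v$ is constant. Thus $I$ is the left side of (11) with $p_1$ in place of $\xi$. It is strictly increasing in $p_1$, and its supremum exceeds $1$ exactly when $G(\eta)>0$.

For $\eta\ge\eta_c$ we therefore have $I<1$ for all $s_1$. For $\eta<\eta_c$ we have $I<1$ exactly when $p_1<\xi$, that is, when $s_1>\rho(1-\xi)/\xi$. So $1-W_1=\rho(1-\xi)/\xi$, which is the stated formula.

Finally, (11) says that $\int_\xi^1(p^{-2}-1)e^p\,dp=G(\eta)$. As $\eta\uparrow\eta_c$, this gives $\xi\to1$ and
$$e(1-\xi)^2\sim e^{\eta_c}\eta_c^{-2}(\eta_c-\eta).$$
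The last statement follows. □

**Example 1.** Solving (11) numerically gives the following values. A large game with one detective is fair when about 31.3% of the players are in the mafia.

| $\eta$ | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|
| $W_1(\eta)$ | 0.112 | 0.257 | 0.465 | 0.864 |

A second detective removes the threshold below $1/2$.

**Theorem 3.** Fix $d\ge1$, and let $s$ be uniform on $(0,1)^d$.

1. $W_d(\eta)\sim\eta^d/d!$ as $\eta\to0$.
2. We have
$$\sup_{0<\eta<1/2}W_d(\eta)=\lim_{\eta\uparrow1/2}W_d(\eta)=\Pr\Big(\prod_{i=1}^d\frac{1+s_i}2>\frac1e\Big)\le\frac{2^d}{d!}.\tag{12}$$

The probability in (12) is less than $1$ for every $d\ge2$. In particular, for all $0<\eta<1/2$,
$$1-W_2(\eta)\ge1-\frac4e(2-\ln4)>0.096.$$

**Proof.** (1) Put $X_i=(1-s_i)/\rho=1/\eta-1/p_i$ and $X=\sum_iX_i$. Define $\bar p$ by $1/\bar p=1/\eta-2$, so that $\bar p=\eta+O(\eta^2)$. For small $\eta$ we have $d\bar p<1$. On $[\eta,\bar p]$ it follows that $z=0$, $v'=Dv$ and $v=1+O(\eta^2)$.

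The contribution of this interval to $I$ is therefore $(1+O(\eta^2))\sum_i\min\{2,X_i\}$. It is all of $I$ when $X\le2$. So, for a constant $C$, we have $I<1$ if $X<1-C\eta^2$ and $I>1$ if $X>1+C\eta^2$. Since $\Pr(X<t)=(t\rho)^d/d!$ when $0\le t\rho\le1$, the first part follows.

(2) Put
$$L=\int_\eta^1\frac Dp\,dp=-\sum_i\ln\big(\eta+(1-\eta)s_i\big),\qquad L_0=-\sum_i\ln\frac{1+s_i}2.$$
Then $L\ge L_0$, and the probability in (12) is $\Pr(L_0<1)$.

We first show that $L>1$ implies $I>1$. If $z(1)>0$, this follows from Claim 1. If $z(1)=0$, then, because $v/p$ is nonincreasing,
$$B_*(1)=Q_*(1)=\int_\eta^1\frac Dp\cdot\frac vp\,dp\ge Lv(1)>v(1),$$
and (4) gives $I>1$. Hence $W_d(\eta)\le\Pr(L_0\le1)=\Pr(L_0<1)$ for every $\eta<1/2$.

Conversely, fix $s$ with $L_0<1$, and suppose that $I\ge1$ along a sequence $\eta\uparrow1/2$. By (3) and (4),
$$2\int_\eta^1(1-p)(1-b)\frac v{p^3}\,dp=g_*(\eta)-g_*(1)\le\frac{1-2\eta}{\eta^2}\to0.$$
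Since $v/p^3\ge1$, we get $b\to1$ in measure. By (1), $v/p\to2$ uniformly. Therefore
$$z(1)=\int_\eta^1\Big(\frac Dp-\frac b{p^2}\Big)\frac vp\,dp\to2(L_0-1)<0,$$
which is impossible. So $I<1$ for all $\eta$ close enough to $1/2$. Fatou's lemma gives $\liminf_{\eta\uparrow1/2}W_d(\eta)\ge\Pr(L_0<1)$. This proves the equalities in (12).

We have $L_0\ge\frac12\sum_i(1-s_i)$, so the event $L_0<1$ lies in a simplex of volume $2^d/d!$. Its complement has positive probability when $d\ln2>1$, that is, when $d\ge2$. For $d=2$, that probability is
$$\int_1^{4/e}\Big(\frac4{et}-1\Big)\,dt=1-\frac4e(2-\ln4).\qquad\square$$

## 8. Further Discussions and Open Problems

Theorems 2 and 3 replace each part of Conclusion 1 by an exact statement. The sufficient fraction $1/49$ becomes the threshold $\eta_c$. The bounds of orders $\eta^3$ and $\sqrt\eta$ for one detective become $W_1(\eta)\sim\eta$. The number of detectives needed for a given chance of winning stays bounded as $\eta\uparrow1/2$. In each of these statements the limit $R\to\infty$ is taken first.

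The mafia's bound in Claim 4 also holds when only public discussion is allowed. The citizens' strategy, however, needs private messages to hide the pool, and it needs revealed roles to catch impostors. We do not determine the value when either assumption is dropped.

Our compactness argument gives no rate of convergence. In particular, it does not give the order of the citizens' chance at $\eta=\eta_c$ with one detective. For $d\ge2$, their limiting chance is bounded away from zero below $\eta=1/2$ and is zero above it. It would be interesting to describe this jump in the range $R-2M=o(R)$.

## 9. Conclusion

For the Mafia game with private messages, revealed roles and a fixed positive number of detectives, we have determined the limiting winning probability at every mafia fraction in $(0,1/2)$. The mafia attains it by imitation and random killing. The citizens attain it by pooling their investigations in secret and auditing a small sample of the answers. One detective gives the citizens a positive limiting chance exactly when the mafia fraction is below $\eta_c\approx0.409$. Two detectives do so at every fraction below one half.
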